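# Uniqueness of the Brownian Semistationary Representation and Feasible Inference with an Unknown Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks whether a Brownian semistationary process determines its own volatility when the kernel is unknown. We prove that the kernel and the driving martingale are unique, up to a sign and a delay, if and only if the volatility is not periodic. The kernel may be any square integrable function, and the volatility any stationary process with a second moment, with arbitrary dependence on the Brownian motion. We then construct consistent estimators of the kernel and the volatility path from discrete observations. They require ergodicity, a fourth moment and a logarithmic condition on the kernel, and they work whenever the mesh tends to zero and the time span to infinity. A feasible weak law follows for kernels which need be neither regularly varying nor of minimum phase.

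## 1 Introduction

The subject of this article is the class of *Brownian semistationary* ($\mathcal{BSS}$) processes of Barndorff-Nielsen and Schmiegel [3]. Without drift, they take the form

$$Y_t=\int_{-\infty}^t g(t-s)\,\sigma_s\,\mathrm dW_s,\qquad t\in\mathbb R, \tag{1}$$

with a deterministic kernel $g$, a stationary volatility $\sigma$ and a Brownian motion $W$. In turbulence and in energy markets only $Y$ is observed, and the aim is to recover the *integrated power volatility* $\int_0^t\sigma_s^p\,\mathrm ds$.

If $g$ behaves like a power at the origin and is smooth elsewhere, a scaled realised power variation achieves this [1, 7]. The scale factor depends on $g$. It can be cancelled by passing to relative volatility [2], or estimated from a long record, as proposed by Murray, Passeggeri, Veraart and Pakkanen [15]. Their estimator needs no parametric form for $g$, and its limit is the integrated power volatility in the normalisation $\mathbb E[\sigma_0^2]=1$. Their analysis of the scale factor assumes that $\sigma$ and $W$ are independent, and that the kernel and the volatility correlations decay exponentially.

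These methods all rely on the shape of $g$. When $g$ has further singularities, the scaled realised variance converges to a mixture of delayed integrated volatilities [3, 10]. For $g=\mathbf 1_{[0,1]}$ the limit is $\frac12\int_0^t(\sigma_s^2+\sigma_{s-1}^2)\,\mathrm ds$. One could try to estimate the kernel first, but the non-parametric estimators in [4, 12] use the autocovariance, which fixes only the modulus of the Fourier transform of $g$. The kernels

$$2\cdot\mathbf 1_{[0,1)}+\mathbf 1_{[1,2)}\qquad\text{and}\qquad\mathbf 1_{[0,1)}+2\cdot\mathbf 1_{[1,2)} \tag{2}$$

have the same autocovariance, and hence the same scale factor at every frequency. Estimation from the autocovariance therefore needs a restriction such as minimum phase.

Behind the programme of [15] there is thus a more basic question. Is the volatility a property of $Y$ at all, or can the same process be produced by a different kernel and a different volatility?

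We answer this completely in Theorem 2.1. The representation is unique, up to a sign and a delay, unless $\sigma$ has a deterministic period. In that case, which includes constant volatility, it is never unique. Theorem 2.2 then gives consistent estimators of $g$ and of the path of $\sigma$, with no mixing rate, no path regularity of $\sigma$ and no restriction on leverage.

The closest uniqueness theorems concern discrete time linear processes with independent non-Gaussian innovations [5, 14]. The noise $\sigma\,\mathrm dW$ does not have independent increments. Its higher order spectra need not exist, and under leverage they carry unknown phases of their own. Velasco [19] estimates parametric non-invertible time series models by imposing the martingale difference property on residuals, and our moment conditions are of the same type. Sauri and Veraart [18] recover the law of the volatility in Lévy semistationary models with a given kernel. The idea that changing variance can identify a linear system is familiar for static mixing matrices [13, 17]. To our knowledge, neither theorem below has been obtained before for the model (1).

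Section 2 sets out the model, the uniqueness theorem and the estimators, and derives a feasible weak law and limit theorem. Section 3 concludes. The longer proofs are collected in Section 4.

## 2 Model and theoretical results

### 2.1 Brownian semistationary processes

In (1), the increments of $W$ are those of a Brownian motion in some filtration indexed by $\mathbb R$. The process $\sigma\ge0$ is progressively measurable and stationary. A constant can be moved between $\sigma$ and $g$, so we normalise $\mathbb E[\sigma_0^2]=1$. Only the product $\mathrm dM=\sigma\,\mathrm dW$ matters, and we work with it directly.

For a continuous process $M=\{M_t\}_{t\in\mathbb R}$ with $M_0=0$, let $\mathcal F_t$ be the completed $\sigma$-field generated by its increments up to time $t$. We call $M$ a *driver* if:

1. for every $s$, the process $\{M_t-M_s\}_{t\ge s}$ is a square integrable $\{\mathcal F_t\}$-martingale;
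2. its quadratic variation is $\int_s^t\sigma_u^2\,\mathrm du$, where $\sigma_u\geq0$ has the same law for almost every $u$, with second moment one.

The martingale in (1) is a driver, and being a driver depends only on the law of $M$. We write $A_t=\int_0^t\sigma_u^2\,\mathrm du$. The volatility is determined by $M$ up to a $\mathrm dt\otimes\mathbb P$-null set, and identities between volatilities are understood in this sense. We use the predictable version $\sigma_t^2=\limsup_k k(A_t-A_{t-1/k})$.

We call $\sigma$ *periodic* if $\sigma_{t+d}=\sigma_t$ for some deterministic $d>0$. This is a pathwise property. A seasonal pattern multiplied by a non-degenerate mixing factor, for example, is not periodic.

### 2.2 Kernel functions

A *kernel* is any non-zero real $g\in L^2(\mathbb R)$ which vanishes on $(-\infty,0)$. Write $\|\cdot\|$ for the norm of complex $L^2(\mathbb R)$, and put $g_t=g(t-\cdot)$. For a driver $M$, the map $\xi(f)=\int f\,\mathrm dM$ is an isometry from $L^2(\mathbb R)$ into $L^2(\mathbb P)$. We say that $(g,M)$ *represents* $Y$ if $Y_t=\xi(g_t)$ almost surely for each $t$.

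We use the following classical consequence of Hardy space theory and Wiener's theorem; see [9].

**(T)** *If a non-zero $f\in L^2(\mathbb R)$ vanishes on a half-line, then its Fourier transform is non-zero almost everywhere, and its translates span a dense subspace of $L^2(\mathbb R)$.*

A *filter* is a bounded operator $V$ on $L^2(\mathbb R)$ which commutes with translations. It multiplies Fourier transforms by a bounded function, called its symbol. Equivalently, it is convolution with a tempered distribution, whose support we denote by $\operatorname{supp}V$.

Suppose that $(g,M)$ and $(g',M')$ represent the same process. Primes will mark objects belonging to the second representation, and never derivatives. By (T), both $\xi$ and $\xi'$ map onto the closed linear span of $Y$. Hence $U=\xi^{-1}\xi'$ is unitary and

$$\xi'(f)=\xi(Uf),\qquad Ug'_t=g_t\quad\text{for all }t. \tag{3}$$

The second identity and (T) show that $U$ is a filter.

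### 2.3 Uniqueness of the representation

Second order properties say nothing more about $U$. The martingale property, however, restricts it severely. We do not assume that $M$ and $M'$ are martingales in a common filtration.

**Proposition 2.1.** *Let $(g,M)$ and $(g',M')$ represent the same process. Then $\sigma'_t=\sigma_{t+h}$ for every $h\in\operatorname{supp}U$.*

Two distinct points of $\operatorname{supp}U$ therefore differ by a period of $\sigma$. This leads to the main result.

**Theorem 2.1.** *Let $(g,M)$ represent $Y$.*

*(i) Suppose that $\sigma$ is not periodic, and let $(g',M')$ represent a process $Y'$ with the same law as $Y$. Then there are $\epsilon\in\{-1,1\}$ and $h\in\mathbb R$ such that*

$$g'=\epsilon\,g(\cdot-h),\qquad M'\overset{d}{=}\epsilon\,(M_{\cdot+h}-M_h).$$

*If $Y'=Y$, the second identity holds almost surely, and $\sigma'_t=\sigma_{t+h}$.*

*(ii) Suppose that $\sigma$ is periodic. Then there is a kernel $g'$, not of the form $\pm g(\cdot-h)$, such that $(g',M)$ represents a process with the same law as $Y$.*

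The sign does not affect the volatility. The delay is removed by the convention $\inf\operatorname{supp}g=0$, which holds for all kernels in [1, 7, 15]. With this convention, a non-periodic volatility is a well defined functional of $Y$. In particular, if one of the kernels in (2) is paired with a non-periodic volatility, no choice of volatility and leverage allows the other to produce the same law.

### 2.4 Estimation of the kernel and the volatility

Suppose that we observe $Y_{i\Delta_n}$ for $0\le i\Delta_n\le T_n$, where $\Delta_n\to0$ and $T_n\to\infty$. No relation between these rates is required. Let

$$R(u)=\mathbb E[(Y_u-Y_0)^2]=\|g(\cdot+u)-g\|^2$$

be the variogram. Fix a continuous, strictly increasing and unbounded weight $w:[0,\infty)\to(0,\infty)$. We assume the following.

**(A1)** $M$ has stationary ergodic increments, $\mathbb E[\sigma_0^4]<\infty$, and $\sigma$ is not periodic.

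**(A2)** $\inf\operatorname{supp}g=0$, $\int_0^\infty w(x)g(x)^2\,\mathrm dx<\infty$, and $w(1/u)R(u)\to0$ as $u\downarrow0$.

Every kernel satisfies the last two conditions for some $w$. The single choice $w(x)=\log(2+x)$ covers every kernel for which $R(u)$ and $\int_{1/u}^\infty g^2$ are $O(u^c)$ for some $c>0$. This includes the gamma kernels $x^\alpha e^{-\lambda x}$ for all $\alpha>-1/2$, kernels with power law tails or several power singularities, and the kernels in (2).

The estimator searches over discretised versions of (1). It retains those which fit the data and whose noise passes a growing list of martingale tests, and it then minimises a penalty. Choosing the least complex object compatible with the data is a device we take from Donoho [8].

**Grid.** Let $\delta=\delta_n$ be the smallest multiple of $\Delta_n$ which is at least $T_n^{-1/5}$, and set

$$N=\lfloor T_n/\delta\rfloor,\qquad T=N\delta,\qquad L=\lceil\delta^{-2}\rceil,\qquad \eta_n=\delta+1/w(1/\delta).$$

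Then $\delta\to0$, $\eta_n\to0$, $T\delta^4\to\infty$ and $L/N=O(\delta^4)$. Write $[s]=\delta\lfloor s/\delta\rfloor$. For a function $F$ of $s$, put

$$\langle F\rangle=\frac1T\int_0^TF(s)\,\mathrm ds,\qquad \|F\|_n=\langle|F|^2\rangle^{1/2}.$$

For a path $x$, write $x^s_t=x_{s+t}-x_s$.

**Candidates.** A *candidate* consists of:

- a step function $\gamma$, equal to $\gamma_l$ on $[l\delta,(l+1)\delta)$ for $0\le l<L$ and zero elsewhere;
- real $N$-periodic sequences $\{e_j\}_{j\in\mathbb Z}$ and $\{v_j\}_{j\in\mathbb Z}$, with $v_j\ge0$ and $N^{-1}\sum_{j=1}^Nv_j=1$;
- a number $\kappa\in[1/2,2]$, which allows for the sample mean of $\sigma^2$ differing from one.

Let $m$ and $q$ be the right-continuous step paths which vanish at zero and jump at $j\delta$ by $e_j$ and $\delta v_j$ respectively. They stand for $M$ and $A$. We regard $v$ as the function equal to $v_j$ on $[(j-1)\delta,j\delta)$. For a step function $b$ with values $b_l$ on the same cells as $\gamma$, put

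$$(b*e)(s)=\sum_lb_l\,e_{\lfloor s/\delta\rfloor-l}.$$

**Tests.** For a pair of paths $(x,y)$, consider the functionals

$$\Phi(x,y)\,x_t\quad\text{and}\quad\Phi(x,y)\,(x_t^2-y_t),\qquad\text{where }\ \Phi(x,y)=\exp\Big(i\sum_{r}(\alpha_rx_{-t_r}+\beta_ry_{-t_r})\Big).$$

Here $t\in\{1,\frac12,\frac14,\dots\}$, the sum is finite, the $t_r\ge0$ are dyadic, and the $\alpha_r,\beta_r$ are rational. Enumerate these functionals as $\Psi_1,\Psi_2,\dots$ so that $\Psi_k$ involves no time before $-k$.

With $\rho_l=T^{-1}\sum_{j=1}^Ne_je_{j-l}$, a candidate is *admissible* if

$$\|Y_{[s]}-(\gamma*e)(s)\|_n^2\le\eta_n, \tag{C1}$$

$$|\rho_0-1|+2\sum_{l=1}^{2L}|\rho_l|\le\tfrac12, \tag{C2}$$

$$|\langle\Psi_k(\kappa m^s,\kappa^2q^s)\rangle|\le\delta\qquad\text{for all }k\le1/\delta. \tag{C3}$$

**Estimator.** Among the admissible candidates, choose one which minimises

$$J=\delta\sum_{l=0}^{L-1}w(l\delta)\gamma_l^2+\|v\|_n^2+\sum_{k\ge0:\ 2^{-k}\ge\delta}2^{3k/2}\big\langle(m^s_{2^{-k}})^4\big\rangle,$$

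and set $\hat g_n=\gamma$, $\hat\sigma^2=v$ and $\hat M=m$. This is a finite dimensional problem with a continuous objective and a compact constraint set, so a measurable minimiser exists. If no candidate is admissible, set all three estimators to zero.

**Theorem 2.2.** *Assume (A1) and (A2), and let $\epsilon_n\in\{-1,1\}$ minimise $\|\hat g_n-\epsilon_ng\|$. Then*

$$\|\hat g_n-\epsilon_ng\|\xrightarrow{\mathbb P}0,\qquad \frac1T\int_0^T(\hat\sigma_s^2-\sigma_s^2)^2\,\mathrm ds\xrightarrow{\mathbb P}0,$$

*and $\|\hat M^s_t-\epsilon_nM^s_t\|_n\xrightarrow{\mathbb P}0$ for every $t>0$.*

### 2.5 Feasible weak law

Theorem 2.2 controls the average error over the record. To treat a prescribed window, suppose that observations are available on $[-T_n,T_n]$. Draw $\zeta$ uniformly from $\{0,\delta,\dots,(N-1)\delta\}$, independently of the data. Apply the estimator to the record $\{Y_{s-\zeta}\}_{0\le s\le T}$, and return to the original time axis by setting $\tilde\sigma_t=\hat\sigma_{\zeta+t}$ and $\tilde M_t=\hat M^\zeta_t$.

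**Proposition 2.2.** *Under (A1) and (A2), for every $0<p\le4$,*

$$\int_0^t\tilde\sigma_s^p\,\mathrm ds\xrightarrow{u.c.p.}\int_0^t\sigma_s^p\,\mathrm ds.$$

*Proof.* By stationarity, the driver shifted by $-\zeta$ is independent of $\zeta$ and has the law of $M$. Thus $\int_0^t(\tilde\sigma_s^2-\sigma_s^2)^2\,\mathrm ds$ has the law of

$$I=\int_\zeta^{\zeta+t}(\hat\sigma_s^2-\sigma_s^2)^2\,\mathrm ds,$$

where $\hat\sigma$ is now computed from the unshifted record. We have $\mathbb P(\zeta+t>T)\to0$, and

$$\mathbb E\big[I\,\mathbf 1_{\{\zeta+t\le T\}}\mid M\big]\le(t+\delta)\|\hat\sigma^2-\sigma^2\|_n^2\xrightarrow{\mathbb P}0.$$

Hence $\tilde\sigma^2\to\sigma^2$ in $L^2[0,t]$, in probability. For $p\le4$, the map $f\mapsto|f|^{p/2}$ is continuous from $L^2[0,t]$ to $L^1[0,t]$. ∎

### 2.6 Central limit theorem on a coarser grid

Since the driver itself is recovered, semimartingale limit theory applies on a sufficiently coarse grid. Fix $t>0$ and put $\tilde r_{i,k}=\tilde M_{it/k}-\tilde M_{(i-1)t/k}$.

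**Proposition 2.3.** *Assume (A1) and (A2), and suppose that $\sigma$ has a positive càdlàg version. There is a sequence $K_n\to\infty$ such that, whenever $k=k_n\to\infty$ with $k_n\le K_n$,*

$$\frac{\sum_{i=1}^k\tilde r_{i,k}^2-\int_0^t\sigma_s^2\,\mathrm ds}{\sqrt{\frac23\sum_{i=1}^k\tilde r_{i,k}^4}}\xrightarrow{d}N(0,1).$$

*Proof.* Replacing $s$ by $[s]$ changes $\hat M^s_u$ by at most one of the $e_j$, and $M^s_u$ by two increments of length at most $\delta$. By (C2), the last assertion of Theorem 2.2 therefore also holds with $[s]$ in place of $s$. The preceding proof then gives $\tilde M_u-\epsilon_nM_u\to0$ in probability for each $u>0$, where $\epsilon_n$ refers to the shifted record.

Let $r_{i,k}$ be the corresponding increments of $M$. For each fixed $k$,

$$D_{n,k}=k\sum_{i=1}^k\big(|\tilde r_{i,k}^2-r_{i,k}^2|+|\tilde r_{i,k}^4-r_{i,k}^4|\big)\xrightarrow{\mathbb P}0.$$

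Choose $K_n\to\infty$ so slowly that $\max_{k\le K_n}D_{n,k}\to0$ in probability. By [11, Theorems 3.4.1 and 5.4.2], as $k\to\infty$,

$$\frac{k}{3t}\sum_ir_{i,k}^4\xrightarrow{\mathbb P}\int_0^t\sigma_s^4\,\mathrm ds,\qquad\sqrt{\frac kt}\Big(\sum_ir_{i,k}^2-A_t\Big)\xrightarrow{st}\sqrt2\int_0^t\sigma_s^2\,\mathrm dB_s,$$

with $B$ an independent Brownian motion. The claim follows. ∎

No Hölder condition on $\sigma$ is needed here. On the other hand, $K_n$ depends on the unknown model, and we do not claim the rate $\Delta_n^{-1/2}$.

## 3 Conclusion

A non-periodic stochastic volatility determines the phase of the kernel, which a Gaussian moving average cannot reveal. The shape conditions in the power variation literature are therefore requirements of that method. They are not needed for the volatility to be identified, or to be estimated consistently from a long record.

The statistical results are asymptotic and carry no rate. The estimator solves a non-convex problem, and we have not examined its finite sample behaviour. Rates under quantitative assumptions, and efficient algorithms, remain open.

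## 4 Proofs

### 4.1 Proof of Proposition 2.1

We identify a bounded function with its multiplication operator. Let $P_r$ be multiplication by $\mathbf 1_{(r,\infty)}$, with $P_{-\infty}$ the identity, and let $S_df=f(\cdot+d)$. For a bounded real random variable $Z$, define a bounded self-adjoint operator $K_Z$ and a bounded function $c_Z$ by

$$(K_Zf,\phi)_{L^2}=\mathbb E\big[Z\,\xi(f)\overline{\xi(\phi)}\big],\qquad c_Z(s)=\mathbb E[Z\sigma_s^2].$$

**Lemma 4.1.** *The operator $K_Z-c_Z$ is compact. If $Z$ is $\mathcal F_r$-measurable, then $(K_Z-c_Z)P_r=P_r(K_Z-c_Z)=0$.*

*Proof.* Let $Z$ be $\mathcal F_r$-measurable and $f=P_rf$. Conditioning on $\mathcal F_r$ shows that the part of $\phi$ on $(-\infty,r]$ contributes nothing to $(K_Zf,\phi)$. By the conditional Itô isometry, the rest contributes $\int c_Zf\bar\phi$. Hence $(K_Z-c_Z)P_r=0$, and the other identity is its adjoint.

For compactness, define $\xi^\ell$, $K_Z^\ell$ and $c_Z^\ell$ from the truncated martingale $\mathrm dM^\ell=\mathbf 1_{\{\sigma\le\ell\}}\mathrm dM$. The number $\pi_\ell=\mathbb E[\sigma_s^2\mathbf 1_{\{\sigma_s>\ell\}}]$ is the same for almost every $s$, and tends to zero as $\ell\to\infty$. In operator norm,

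$$\|K_Z-K_Z^\ell\|\le2\|Z\|_\infty\sqrt{\pi_\ell},\qquad\|c_Z-c_Z^\ell\|\le\|Z\|_\infty\pi_\ell.$$

It therefore suffices to prove that $K_Z^\ell-c_Z^\ell$ is Hilbert–Schmidt.

Let $(b_{jk})$ be its real symmetric matrix in the Haar basis $\{f_j\}$, and put $F(s,u)=\sum_{j,k\le n}b_{jk}f_j(s)f_k(u)$. Integration by parts in the products $\xi^\ell(f_j)\xi^\ell(f_k)$ gives

$$\sum_{j,k\le n}b_{jk}^2=2\,\mathbb E\Big[Z\int\xi^\ell\big(F(s,\cdot)\mathbf 1_{(-\infty,s]}\big)\,\mathrm dM^\ell_s\Big].$$

The stochastic integral has second moment at most $\ell^2\iint F^2=\ell^2\sum_{j,k\le n}b_{jk}^2$. Thus $\sum_{j,k\le n}b_{jk}^2\le4\ell^2\|Z\|_\infty^2$ for every $n$. ∎

**Lemma 4.2.** *Let $V$ be a filter, let $c,c'\in L^\infty(\mathbb R)$, and let $r,r'\in[-\infty,\infty)$. If $P_r(cV-Vc')P_{r'}=0$, then for each $h\in\operatorname{supp}V$,*

$$c(u+h)=c'(u)\qquad\text{for almost every }u>\max(r-h,r').$$

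*Proof.* Conjugate the identity by $S_t$, and average over $|t|<\varepsilon$ against a smooth probability density. This gives

$$P_{r+\varepsilon}(c_\varepsilon V-Vc'_\varepsilon)P_{r'+\varepsilon}=0,$$

where $c_\varepsilon$ and $c'_\varepsilon$ are smooth mollifications. If $V$ is convolution with $\theta$, the distribution $(c_\varepsilon(s)-c'_\varepsilon(u))\,\theta(s-u)$ therefore vanishes on $\{s>r+\varepsilon,\ u>r'+\varepsilon\}$.

If the first factor were non-zero at a point $(u+h,u)$ of this set, then $\theta$ would vanish near $h$. Hence $c_\varepsilon(u+h)=c'_\varepsilon(u)$ at all such points. Now let $\varepsilon\to0$. ∎

*Proof of the proposition.* By (3) we have $K_ZU=UK'_Z$, and so

$$D_Z:=c_ZU-Uc'_Z=U(K'_Z-c'_Z)-(K_Z-c_Z)U.$$

By Lemma 4.1, $D_Z$ is compact for every bounded $Z$. If $Z$ is measurable with respect to both $\mathcal F_r$ and $\mathcal F'_{r'}$, then also $P_rD_ZP_{r'}=0$. For such $Z$, Lemma 4.2 gives

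$$c_Z(u+h)=c'_Z(u)\qquad\text{for }h\in\operatorname{supp}U\text{ and almost every }u>\max(r-h,r'). \tag{4}$$

If $\operatorname{supp}U=\{h\}$, the symbol of $U$ is a polynomial times $e^{-ih\omega}$. The symbol has modulus one and $g,g'$ are real, so $U=\pm S_{-h}$. Then $M'_t=\pm(M_{t+h}-M_h)$, and the proposition holds.

Assume from now on that $\operatorname{supp}U$ contains points $h_1$ and $h_1+d$, with $d>0$. In Steps 1 and 2 we show that

$$\sigma'_t=\sigma_{t+h_0}\qquad\text{for some }h_0\in\mathbb R. \tag{5}$$

*Step 1: a dichotomy.* Let $\mathcal Z$ be the set of bounded real variables which are measurable with respect to $\{Y_t\}_{t\le r}$ for some $r$. Both kernels vanish on $(-\infty,0)$, so such a variable is measurable with respect to $\mathcal F_r$ and $\mathcal F'_r$. For $Z\in\mathcal Z$, put

$$a=c_Z(\cdot+d)-c_Z,\qquad a'=c'_Z(\cdot+d)-c'_Z.$$

Applying (4) to $h_1$ and $h_1+d$ shows that $a$ and $a'$ vanish on some half-line $(x_0,\infty)$. Moreover, $aU-Ua'=S_dD_ZS_{-d}-D_Z$ is compact. A non-zero multiplication operator is never compact, so $a=0$ if and only if $a'=0$.

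Suppose that $a=0$ for every $Z\in\mathcal Z$. Then $c_Z$ and $c'_Z$ are $d$-periodic, and (4) with $h=h_1$ extends to almost every $u\in\mathbb R$. Hence

$$\mathbb E\Big[Z\int_s^t\big(\sigma_{u+h_1}^2-(\sigma'_u)^2\big)\,\mathrm du\Big]=0\qquad\text{for all }s<t\text{ and }Z\in\mathcal Z. \tag{6}$$

Both drivers lie in the closed linear span of $Y$, so the integral is measurable with respect to $Y$. By martingale convergence it vanishes, and (5) holds with $h_0=h_1$.

*Step 2: a high frequency limit.* In the remaining case, fix $Z\in\mathcal Z$ for which $a$ and $a'$ are non-zero. We remove the compact terms by moving to high frequencies. This is a standard device for commutators of multiplications and convolutions; see [6] for that subject.

For $\lambda\in\mathbb N$, let $E_\lambda$ be multiplication by $e^{i\lambda s}$. Then $U_\lambda=E_\lambda^*UE_\lambda$ is a unitary filter. Since $E_\lambda f\to0$ weakly as $\lambda\to\infty$, the compactness of $aU-Ua'$ and of its adjoint gives

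$$\|(aU_\lambda-U_\lambda a')f\|\to0,\qquad\|(a'U_\lambda^*-U_\lambda^*a)f\|\to0\qquad\text{for all }f\in L^2(\mathbb R). \tag{7}$$

Consider the set of $f$ for which

$$\lim_{x\to\infty}\limsup_{\lambda\to\infty}\|P_xU_\lambda f\|=0. \tag{8}$$

It is a closed, translation invariant subspace. By (7) and $P_{x_0}a=0$, it contains $a'f$ for every $f$. It thus contains a non-zero function which vanishes on a half-line, and by (T) it is all of $L^2(\mathbb R)$. The second limit in (7) shows in the same way that (8) holds for every $f$ with $U_\lambda^*$ in place of $U_\lambda$.

Put $f^\dagger(s)=\overline{f(-s)}$. This operation conjugates the Fourier transform, so $(U_\lambda f)^\dagger=U_\lambda^*f^\dagger$. Consequently

$$\|\mathbf 1_{(-\infty,-x)}U_\lambda f\|=\|P_xU_\lambda^*f^\dagger\|,$$

and the mass of $U_\lambda f$ escapes in neither direction. Also $\|S_tU_\lambda f-U_\lambda f\|=\|S_tf-f\|$ for all $t$ and $\lambda$. By the Kolmogorov–Riesz criterion, $\{U_\lambda f\}_\lambda$ is relatively compact for every $f$.

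A diagonal argument now gives a subsequence along which $U_\lambda$ converges strongly to an isometric filter $V$. For every bounded $Z$, the operators

$$c_ZU_\lambda-U_\lambda c'_Z=E_\lambda^*D_ZE_\lambda$$

tend strongly to zero, and so $c_ZV=Vc'_Z$. Choose $h_0\in\operatorname{supp}V$. By Lemma 4.2, equation (6) holds with $h_0$ in place of $h_1$, for every bounded $Z$. This proves (5).

*Step 3: every point of the support is a valid delay.* Let $\mathcal A_r$ be generated by the increments of $A$ up to time $r$. By (5), $\mathcal A_r\subset\mathcal F_r\cap\mathcal F'_{r-h_0}$. Take $h\in\operatorname{supp}U$ and put $b=|h-h_0|$. From (4) and (5), every bounded $\mathcal A_r$-measurable $Z$ satisfies

$$\mathbb E[Z(\sigma_{t+b}^2-\sigma_t^2)]=0\qquad\text{for almost every }t>r.$$

Apply this on each interval $(j/k,(j+1)/k]$, with $r=j/k$ and $Z=\exp(-k(A_r-A_{r-1/k}))$. As $k\to\infty$, the Lebesgue differentiation theorem and dominated convergence give

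$$\mathbb E\int_Ie^{-\sigma_t^2}(\sigma_{t+b}^2-\sigma_t^2)\,\mathrm dt=0$$

for every bounded interval $I$. Since $\sigma_{t+b}$ and $\sigma_t$ have the same law for almost every $t$, it follows that

$$\mathbb E\int_I\Big(e^{-\sigma_{t+b}^2}-e^{-\sigma_t^2}+e^{-\sigma_t^2}(\sigma_{t+b}^2-\sigma_t^2)\Big)\,\mathrm dt=0.$$

By strict convexity of $e^{-x}$, the integrand is non-negative and vanishes only where $\sigma_{t+b}=\sigma_t$. Therefore $\sigma_{t+h}=\sigma_{t+h_0}=\sigma'_t$. ∎

### 4.2 Proof of Theorem 2.1

(i) Suppose first that $Y'=Y$. As $\sigma$ is not periodic, Proposition 2.1 forces $\operatorname{supp}U$ to be a single point $h$. We have seen that then $U=\epsilon S_{-h}$ with $\epsilon=\pm1$, and (3) gives the claim.

If $Y'$ only has the law of $Y$, the map $g'_t\mapsto Y_t$ extends by (T) to an isometry $\xi''$ on $L^2(\mathbb R)$. The pair $(Y,\xi'')$ has the same finite dimensional distributions as $(Y',\xi')$. The process $M''$ with $M''_0=0$ and increments $\xi''(\mathbf 1_{(s,t]})$ therefore has a continuous version with the law of $M'$. This version is a driver, and $(g',M'')$ represents $Y$. The first case now applies.

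(ii) Let $d$ be a period. The whole path of $A$ is then $\mathcal F_s$-measurable for every $s$. For real $f$ supported in a bounded subset of $(s,\infty)$, the local martingale

$$\exp\Big(i\int_s^tf\,\mathrm dM+\frac12\int_s^tf^2\sigma^2\,\mathrm du\Big)$$

is bounded on each of the $\mathcal F_s$-measurable events $\{\int f^2\sigma^2\le k\}$. Conditioning on $\mathcal F_s$ yields

$$\mathbb E\big[e^{i\xi(f)}\big]=\mathbb E\Big[\exp\Big(-\frac12\int f^2\sigma^2\,\mathrm du\Big)\Big], \tag{9}$$

and this extends by continuity to all real $f\in L^2(\mathbb R)$.

Define the kernel

$$g'=-\frac12\,g+\frac34\sum_{k\ge1}2^{1-k}g(\cdot-kd).$$

Then $g'_t=Qg_t$, where $Q=(S_d-\frac12)(1-\frac12S_d)^{-1}$. Almost surely $S_d$ is unitary on $L^2(\sigma_u^2\,\mathrm du)$, and hence so is $Q$. Applying (9) to linear combinations of the $g_t$ and of the $g'_t$ shows that the two processes have the same law. The symbol of $Q$ is not of the form $\pm e^{ih\omega}$, so by (T), $g'$ is not of the form $\pm g(\cdot-h)$. ∎

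### 4.3 Proof of Theorem 2.2

We show that the discretised truth is admissible, and that every limit of the minimisers is a second representation of the same process. Theorem 2.1 then identifies the limit. Throughout, $n$ is large and $C$ does not depend on $n$.

*Step 1: bounds for admissible candidates.* For a step function $b$ on the grid, supported in $[0,2L\delta)$, we have $\|b*e\|_n^2=\delta\sum_{l,l'}b_lb_{l'}\rho_{|l-l'|}$. Hence (C2) gives

$$\tfrac12\|b\|\le\|b*e\|_n\le2\|b\|. \tag{10}$$

For a fixed value of $s-[s]$, the increments $m^s_t$ and $q^s_t$ are moving sums of at most $|t|/\delta+1$ terms. Thus, for each fixed $t$,

$$\|m^s_t\|_n\le2\sqrt{|t|+\delta},\qquad\|q^s_t\|_n\le(|t|+\delta)\|v\|_n,\qquad\langle q^s_t\rangle=t. \tag{11}$$

Let $\phi=\sum_ib_i\mathbf 1_{[s_i,t_i)}$ be a finite sum with non-negative dyadic endpoints. For a path $x$, write $x(\phi)=\sum_ib_i(x_{-s_i}-x_{-t_i})$. Then

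$$m^s(\phi)=\sum_{l\ge0}\phi(l\delta+s-[s])\,e_{\lfloor s/\delta\rfloor-l}.$$

The step function with values $\phi(l\delta+u)$ converges to $\phi$ in $L^2$, uniformly in $u\in[0,\delta)$. Applying (10) for each $u$ gives, uniformly over admissible candidates,

$$\|m^s(\phi)-\gamma*e\|_n\le2\|\phi-\gamma\|+o(1). \tag{12}$$

*Step 2: the truth is admissible.* Let $r_j=M_{j\delta}-M_{(j-1)\delta}$. Let $\bar g$ be the step function formed by the averages of $g$ over the first $L$ cells. Define an oracle candidate by $\kappa_*^2=A_T/T$ and

$$\gamma^*=\kappa_*\bar g,\qquad e_j^*=\frac{r_j}{\kappa_*},\qquad v_j^*=\frac{A_{j\delta}-A_{(j-1)\delta}}{\delta\kappa_*^2}\qquad(1\le j\le N).$$

The ergodic theorem gives $\kappa_*\to1$. By the Burkholder–Davis–Gundy inequality, $\mathbb E[M_t^4]\le C\,\mathbb E[A_t^2]\le Ct^2$.

For (C1), assumption (A2) gives

$$\|g-\bar g\|^2\le\frac1\delta\int_0^\delta R(u)\,\mathrm du+\int_{1/\delta}^\infty g^2=o(\eta_n).$$

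By the isometry, the left side of (C1) has expectation at most $\|g-\bar g\|^2+4\|g\|^2L/N=o(\eta_n)$. The second term accounts for the first $L$ cells, where the periodic extension enters.

For (C2), the variables $\kappa_*^2T(\rho_0-1)$ and $\kappa_*^2T\rho_l$, for $1\le l\le2L$, are respectively

$$\sum_{j=1}^N\big(r_j^2-A_{j\delta}+A_{(j-1)\delta}\big)\qquad\text{and}\qquad\sum_{j=l+1}^Nr_jr_{j-l}+\sum_{j=1}^lr_jr_{N+j-l}.$$

Each sum consists of martingale differences with second moments at most $C\delta^2$. The left side of (C2) is therefore $O_{\mathbb P}(L\sqrt{\delta/T})=o_{\mathbb P}(1)$.

For (C3), fix $k\le1/\delta$ and let $X_s=\Psi_k(\kappa_*m^{*s},\kappa_*^2q^{*s})$. Then $\mathbb E|X_s|^2\le C$, uniformly in $s$ and $k$. On $[0,T]$, the paths $\kappa_*m^*$ and $\kappa_*^2q^*$ equal $M_{[\cdot]}$ and $A_{[\cdot]}$. So for $s\in[1/\delta,T-1]$, the variable $X_s$ is $\mathcal F_{s+1}$-measurable and satisfies $\mathbb E[X_s\mid\mathcal F_{[s]}]=0$. Two such variables are uncorrelated when their indices differ by more than two. Hence

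$$\mathbb E|\langle X_s\rangle|\le C\big(T^{-1/2}+(\delta T)^{-1}\big).$$

By Markov's inequality and a union bound, (C3) fails with probability at most $C\delta^{-2}(T^{-1/2}+(\delta T)^{-1})$, which tends to zero. The oracle is thus admissible with probability tending to one.

*Step 3: the penalty of the oracle.* For each fixed $t$, the moment bounds above give

$$\mathbb E\big\langle|\kappa_*m^{*s}_t-M^s_t|^4+|\kappa_*^2q^{*s}_t-A^s_t|^2\big\rangle=O(\delta^2+T^{-1}). \tag{13}$$

With the ergodic theorem, this shows that $\langle(\kappa_*m^{*s}_{2^{-k}})^4\rangle\to\mathbb E[M_{2^{-k}}^4]$ in probability for each $k$. The same average has expectation at most $C4^{-k}$ whenever $2^{-k}\ge\delta$. The third term of $J$ therefore converges in probability to

$$H(M)=\sum_{k\ge0}2^{3k/2}\,\mathbb E[M_{2^{-k}}^4]<\infty.$$

By Jensen's inequality, the first two terms are at most $\kappa_*^2\int wg^2$ and $\kappa_*^{-4}\langle\sigma^4\rangle$. The penalty $J^*$ of the oracle thus satisfies

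$$J^*\le J_0+o_{\mathbb P}(1),\qquad J_0=\int wg^2+\mathbb E[\sigma_0^4]+H(M). \tag{14}$$

*Step 4: reduction to a fixed outcome.* Let $\varsigma$ be the $T$-periodic extension of $\sigma^2$ from $[0,T)$, and put $G_tf(s)=t^{-1}\int_s^{s+t}f$. By the ergodic theorem, for integers $k$ and dyadic $t>0$,

$$\langle\varsigma^2\mathbf 1_{\{\varsigma\ge k\}}\rangle\xrightarrow{\mathbb P}\mathbb E[\sigma_0^4\mathbf 1_{\{\sigma_0^2\ge k\}}],\qquad\|\varsigma-G_{-t}\varsigma\|_n^2\xrightarrow{\mathbb P}\chi(t), \tag{15}$$

where $\chi(t)=\mathbb E\int_0^1(\sigma^2-G_{-t}\sigma^2)^2\,\mathrm ds$. Continuity of translations in $L^2$ and dominated convergence give $\chi(t)\to0$ as $t\downarrow0$.

Every subsequence has a further subsequence along which, almost surely, all of the following hold:

- the oracle is eventually admissible, $\gamma^*\to g$ in $L^2$, and $\limsup J^*\le J_0$;
- the limits in (15) hold;
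- for $s$ uniform on $[0,T]$, the finite dimensional distributions of $(m^{*s},q^{*s})$ at dyadic times converge to those of $(M,A)$.

The last property follows from (13) and the ergodic theorem, applied to a countable convergence determining class of bounded Lipschitz functions.

Fix such an outcome, and let $(\gamma,e,v,\kappa)$ denote the minimiser. Its penalty satisfies $\limsup J\le J_0$. It suffices to show that every further subsequence has a subsequence along which the errors tend to zero. We may therefore pass to subsequences freely.

*Step 5: compactness of the kernels.* The first term of $J$ bounds $\|\gamma\|$ and makes the tails of $\gamma$ uniformly small. By (C1), $\|\gamma*e-\gamma^**e^*\|_n\le2\sqrt{\eta_n}$. The norm $\|\cdot\|_n$ is translation invariant on $T$-periodic functions. So for multiples $u\in[0,1]$ of $\delta$, (10) gives

$$\tfrac12\|\gamma(\cdot-u)-\gamma\|\le4\sqrt{\eta_n}+2\|\gamma^*(\cdot-u)-\gamma^*\|.$$

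Between consecutive multiples of $\delta$, the function $u\mapsto\|\gamma(\cdot-u)-\gamma\|^2$ is affine. Since $\gamma^*\to g$, the Kolmogorov–Riesz criterion applies. We may assume that $\gamma\to g'$ in $L^2$, that $\kappa$ converges, and that $\|v\|_n^2\to\beta$.

*Step 6: the limiting noise is a driver.* Let $s$ be uniform on $[0,T]$. By (11), we may assume that $(m^s,q^s,m^{*s},q^{*s})$, indexed by dyadic times, converges in distribution. By periodicity, the limit has jointly stationary increments. Its last two components have the law of $(M,A)$, so we denote the limit by $(M',A',M,A)$.

The bound on $J$, together with (11), gives

$$\mathbb E[(M'_{2^{-k}})^4]\le J_02^{-3k/2},\qquad\mathbb E[(A'_t)^2]\le\beta t^2,\qquad\mathbb E[A'_t]=t.$$

Kolmogorov's chaining argument extends $M'$ and $A'$ to continuous processes on $\mathbb R$, and stationarity extends to all real shifts.

The sums $2^k\sum_{i=1}^{2^k}(A'_{i2^{-k}}-A'_{(i-1)2^{-k}})^2$ increase with $k$ and have expectation at most $\beta$. They are therefore bounded almost surely, and the same holds on every unit interval. Hence the non-decreasing process $A'$ is absolutely continuous. Its derivative $(\sigma')^2$ is stationary, with

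$$\mathbb E[(\sigma'_0)^2]=1,\qquad\mathbb E[(\sigma'_0)^4]\le\beta.$$

The bounds on $\langle(m^s_{2^{-k}})^4\rangle$ and $\|q^s_t\|_n$ provide the uniform integrability needed to pass to the limit in (C3). By uniqueness of Fourier transforms, for $t=2^{-k}$,

$$\mathbb E[M'_t\mid M'_u,A'_u,\ u\le0]=0,\qquad\mathbb E[(M'_t)^2-A'_t\mid M'_u,A'_u,\ u\le0]=0.$$

Stationarity and the tower property extend these identities to increments between any two dyadic times. In particular $\mathbb E[(M'_t-M'_u)^2]=|t-u|$ for dyadic $t,u$, so approximation in $L^2$ extends them to all times. Thus $M'$ has martingale increments with quadratic variation $A'$ [16, Chapter IV], and it is a driver.

*Step 7: identification.* For dyadic step functions $\phi$ and $\phi'$, (12), (C1) and Fatou's lemma give

$$\mathbb E\big[(M'(\phi')-M(\phi))^2\big]^{1/2}\le2\|\phi'-g'\|+2\|\phi-g\|.$$

Letting $\phi'\to g'$ and $\phi\to g$ yields $\xi'(g'_0)=\xi(g_0)$. In particular $g'\neq0$. By stationarity, $(g',M')$ and $(g,M)$ represent the same process.

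Theorem 2.1 now gives $g'=\epsilon g(\cdot-h)$ and $M'=\epsilon(M_{\cdot+h}-M_h)$. Since $g'$ vanishes on $(-\infty,0)$ and $\inf\operatorname{supp}g=0$, we have $h\ge0$. Applying Fatou's lemma to the penalty,

$$J_0\ \ge\ \int w\,(g')^2+\beta+H(M')\ \ge\ \int_0^\infty w(x+h)g(x)^2\,\mathrm dx+\mathbb E[\sigma_0^4]+H(M).$$

Compare this with (14). As $w$ is strictly increasing, $h=0$ and $\beta=\mathbb E[\sigma_0^4]$. Thus $\gamma\to\epsilon g$, $M'=\epsilon M$ and $A'=A$, and $\epsilon_n=\epsilon$ eventually.

*Step 8: strong convergence.* For $t=2^{-k}$, the variable $m^s_t-\epsilon m^{*s}_t$ tends to zero in distribution and has bounded fourth moments. Hence $\|m^s_t-\epsilon m^{*s}_t\|_n\to0$. This extends to dyadic $t$ by adding increments, and to every $t>0$ by (11). Together with (13), it proves the assertion about $\hat M$.

Finally, put $z=v-\varsigma$, so that $\|z\|_n$ is bounded. The functions $\varsigma$ and $\kappa_*^2v^*$ have the same integral over each grid cell. For dyadic $t>0$, it follows that

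$$\big\|G_tz-t^{-1}(q^s_t-\kappa_*^2q^{*s}_t)\big\|_n\le2\delta\|z\|_n/t.$$

Since $A'=A$ and $\kappa_*\to1$, the function $G_tz$ tends to zero in probability under the uniform law of $s$. It is bounded in $\|\cdot\|_n$, and $\varsigma^2$ is uniformly integrable by (15). Hence $\langle\varsigma\,G_tz\rangle\to0$.

The adjoint of $G_t$ on $T$-periodic functions is $G_{-t}$, so

$$\langle z\varsigma\rangle=\langle\varsigma\,G_tz\rangle+\langle z\,(\varsigma-G_{-t}\varsigma)\rangle.$$

By (15), $\limsup|\langle z\varsigma\rangle|\le C\sqrt{\chi(t)}$, and letting $t\downarrow0$ gives $\langle z\varsigma\rangle\to0$. Therefore

$$\|\hat\sigma^2-\sigma^2\|_n^2=\|v\|_n^2-\|\varsigma\|_n^2-2\langle z\varsigma\rangle\longrightarrow\beta-\mathbb E[\sigma_0^4]=0.\qquad∎$$
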